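\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\paradot#1{\medskip\noindent{\bfseries\boldmath #1.}}
\def\qed{\hspace*{\fill}$\Box$\par}
\def\M{{\cal M}} \def\X{{\cal X}} \def\E{{\bf E}}
\def\eps{\varepsilon} \def\e{{\rm e}}

\begin{document}
\title{\sc On the Convergence Speed of Bayes Mixtures\\ on their Own Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Solomonoff's bound says that the total squared prediction error
of a Bayes mixture $\xi$ has finite expectation under every measure $\mu$
in its class. Hutter called a sequence $\mu/\xi$-random if $\xi/\mu$ is
bounded along it, and showed that mixtures over dense Bernoulli classes
converge on all such sequences. We ask whether the total error is finite
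on them. For dense Bernoulli classes it need not be. Every prior has a
sequence on which the posterior weight of $\mu$ tends to a given
$p\in(0,1)$ and the Hellinger sum up to time $n$ is at least
$(\frac12(1-p)^2-o(1))\ln n\ln\ln n$. Kolmogorov complexity weights attain
this bound. The sum diverges on some random sequence in all identifiable
classes, under a positivity condition, but in classes that approximate all
point masses a suitable prior makes it diverge arbitrarily slowly. In
contrast, every class closed under conditioning has a prior for which
Solomonoff's bound holds sequence by sequence, whether or not the class
has gaps.
\end{abstract}

\section{Introduction}

A Bayesian predicts the next symbol of a sequence with a weighted sum $\xi$
of the distributions in a countable class $\M$. If the data are drawn from
some $\mu\in\M$, the sum of all squared prediction errors has finite
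expectation \cite{Sol78}. This gives convergence with probability 1 and
bounds its speed, but it makes no promise about the sequence actually
observed.

Hutter \cite{Hut05} proposed to let the mixture decide on which sequences
it should be judged. A sequence is \emph{$\mu/\xi$-random} if the posterior
weight of $\mu$ stays bounded away from zero. For Solomonoff's prior this is
Martin-L\"of (M.L.) randomness. Hutter proved two convergence theorems. The
first bounds the expected Hellinger sum for every class. The second says
that, for Bernoulli classes, convergence on all $\mu/\xi$-random sequences
holds if the class is dense and fails if it has a gap. We ask whether the
two can be combined:
\begin{quote}
\emph{Is the Hellinger sum finite on every $\mu/\xi$-random sequence?
If not, how slowly can the best prior make it grow?}
\end{quote}

Our first contribution is the exact answer for dense Bernoulli classes. The
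optimal growth is $\ln n\ln\ln n$. We determine the constant and show that
the weights $2^{-K(\theta)}$ achieve it. That mixtures enforce the law of
the iterated logarithm goes back to Ville and Robbins \cite{Vil39,Rob70},
and pathwise regret bounds of this kind are given in \cite{AR26}. Those
results concern frequencies and likelihoods. Ours concerns the predictions,
and its lower bound holds for all priors.

The second contribution is to find properties of a general class that
decide the question. If the members of $\M$ are mutually singular and
suitably positive, no prior has finite sums. If $\M$ approximates all point
masses, some prior converges on all its random sequences, with sums growing
as slowly as we like. If $\M$ is closed under conditioning on finite strings,
some prior has sums bounded by $\ln(\xi/\mu)$ plus a constant. The last
case includes all seven computability classes of \cite{Hut05}.

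The closest work on individual sequences deals with M.L.\ randomness.
Lattimore and Hutter \cite{LH15}, extending \cite{HM07}, showed that every
universal mixture with enumerable weights fails to converge on some
M.L.-random sequence. Finite error sums on M.L.-random sequences were
obtained by Hutter and Muchnik \cite{HM07} for a mixture of the computable
measures and by Milovanov \cite{Mil20} for a model selection rule. Both
bounds are exponential in the randomness deficiency, and in both the
deficiency is measured by a test other than the predictor. Vovk's leading
strategies \cite{Vov06} do serve as their own tests, as in other versions
of Jeffreys's law \cite{Vov87,DV09}, but they are not required to be
mixtures over the class. Ryabko \cite{Rya10} showed that predictors can be
replaced by mixtures for certain almost sure and expected criteria. For the
criterion studied here, this depends on the class.

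\paradot{Contents}
Section~\ref{secMix} recalls the known results and tabulates the new ones.
Section~\ref{secBer} states the Bernoulli law, which is proved in
Section~\ref{secBerP}. Sections~\ref{secId} and~\ref{secDense} treat
identifiable and fully dense classes. Section~\ref{secCond} states the bound
for classes closed under conditioning, which is proved in
Section~\ref{secCondP}. Section~\ref{secConc} concludes.

\paradot{Notation}
The alphabet $\X$ is finite with $|\X|\ge2$. Strings are $x,y,z$, the length
of $x$ is $\ell(x)$, and $\epsilon$ is the empty string. An infinite
sequence $\omega$ has prefixes $\omega_{1:n}$ and
$\omega_{<n}=\omega_{1:n-1}$. The cylinder $\Gamma_x$ consists of the
sequences starting with $x$. $K$ is prefix Kolmogorov complexity.

\section{Bayes Mixtures and Generalized Randomness}\label{secMix}

A \emph{semimeasure} is a function $\rho\ge0$ on strings with
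$\rho(\epsilon)\le1$ and $\rho(x)\ge\sum_a\rho(xa)$. It is a \emph{measure}
if both are equalities, and a \emph{finite measure} is a nonnegative multiple
of a measure. We write $\rho(y|x)=\rho(xy)/\rho(x)$. A \emph{prior} on a
countable class $\M$ consists of weights $w_\nu>0$ with $\sum_\nu w_\nu\le1$.
Its mixture is $\xi=\xi_w=\sum_\nu w_\nu\nu$, and
$w_\mu(x)=w_\mu\mu(x)/\xi(x)$ is the posterior weight of $\mu$.

\begin{definition}[$\mu/\xi$-randomness \cite{Hut05}]
Let $\mu\in\M$ be a measure. A sequence $\omega$ with
$\mu(\omega_{1:n})>0$ for all $n$ is $\mu/\xi$-random if
$\sup_n\xi(\omega_{1:n})/\mu(\omega_{1:n})<\infty$.
\end{definition}

We compare predictions by the squared Hellinger distance and the affinity,
\[
 h(\rho,\mu|x)=\sum_a\Big(\sqrt{\rho(a|x)}-\sqrt{\mu(a|x)}\Big)^2,\qquad
 N(\rho,\mu|x)=\sum_a\sqrt{\rho(a|x)\mu(a|x)}.
\]
We have $N\le1-h/2$, with equality for finite measures. Along a sequence
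$\omega$ put $h_t=h(\xi,\mu|\omega_{<t})$ and
\[
 H_n:=\sum_{t=1}^nh_t\;\le\;R_n:=-2\sum_{t=1}^n\ln N(\xi,\mu|\omega_{<t}).
\]
The terms of $R_n$ are R\'enyi divergences of order $\frac12$.

\begin{theorem}[Known convergence results {\cite[Thms.~11, 12]{Hut05}}]
\label{thOld}
For every prior and every measure $\mu\in\M$ we have
$\E_\mu[H_\infty]\le\ln w_\mu^{-1}$. If $\M$ is a Bernoulli class with dense
parameter set, then $h_t\to0$ on all $\mu/\xi$-random sequences. This fails
for some $\mu$ if $\M$ contains two parameters in $(0,1)$ with none between
them.
\end{theorem}

The following table gives the worst growth of $H_n$ on $\mu/\xi$-random
sequences when the prior is chosen as well as possible. The first row follows
from the construction in \cite{Hut05}.
\begin{center}\small
\begin{tabular}{|l|l|l|}\hline
class $\M$ & growth of $H_n$ & source\\\hline\hline
Bernoulli with a gap & order $n$ & \cite{Hut05}\\\hline
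rational Bernoulli & order $\ln n\ln\ln n$ & Theorem~\ref{thBer}\\\hline
rational Markov, all orders & unbounded, arbitrarily slow &
 Theorems~\ref{thId}, \ref{thDense}\\\hline
closed under conditioning & bounded & Theorem~\ref{thCond}\\\hline
\end{tabular}
\end{center}

We use the following standard facts freely. Let $\mu$ be a measure and $\rho$
a semimeasure or finite measure. Then $\rho(\omega_{1:n})/\mu(\omega_{1:n})$
is a nonnegative $\mu$-supermartingale. It has a finite limit with probability
1 (w.p.1), and it ever exceeds $s$ with probability at most
$\rho(\epsilon)/s$ (Ville's inequality). If $\rho$ is a finite measure, the
limit is the density of its absolutely continuous part, and its singular part
is carried by the sequences on which the ratio tends to $\infty$.

\section{Dense Bernoulli Classes}\label{secBer}

Let $\X=\{0,1\}$ and $\mu_\theta(1|x)=\theta$.

\begin{theorem}[Iterated logarithm law for the Hellinger sum]\label{thBer}
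Let $\Theta$ be a countable dense subset of $(0,1)$, let
$\M=\{\mu_\theta:\theta\in\Theta\}$, $\mu\in\M$, and $0<p<1$.
\begin{itemize}
\item[$i)$] For every prior there is a sequence $\omega$ with
$w_\mu(\omega_{1:n})\to p$ and
\[
 \liminf_{n\to\infty}\frac{H_n}{\ln n\,\ln\ln n}\;\ge\;\frac{(1-p)^2}2 .
\]
\item[$ii)$] If $\Theta=\mathbb Q\cap(0,1)$ and $w_\theta=2^{-K(\theta)}$,
then every $\omega$ with $\liminf_n w_\mu(\omega_{1:n})\ge p$ satisfies
\[
 \limsup_{n\to\infty}\frac{H_n}{\ln n\,\ln\ln n}\;\le\;\frac{(1-p)^2}2 .
\]
\end{itemize}
\end{theorem}

So a Bayesian whose belief in $\mu$ converges to $0.99$ may still accumulate
infinite error relative to $\mu$. Part $(i)$ also corrects a step in the
proof of the dense case in \cite{Hut05}, where the posterior weight of $\mu$
is said to tend to 1. The conclusion $h_t\to0$ is unaffected, and we verify
it below.

The idea for $(i)$ is to keep $\xi/\mu$ nearly constant. Since the weights
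are summable, this forces the surplus of ones to be of order at least
$\sqrt{t\ln\ln t}$ at most times $t$. The prediction error is at least about
twice the slope of the surplus. The argument behind Hardy's inequality then
turns the bound on the surplus into a bound on the errors, with no loss in
the constant.

\section{Proof of Theorem~\ref{thBer}}\label{secBerP}

Let $\mu=\mu_{\theta_0}$, $\sigma^2=\theta_0(1-\theta_0)$, and
$S_t=\sum_{i\le t}(\omega_i-\theta_0)$. We index the class and its weights by
$\lambda=\ln\frac{\theta(1-\theta_0)}{\theta_0(1-\theta)}$, so that $\mu$
has index $0$. With
$\psi(\lambda)=\ln(1-\theta_0+\theta_0\e^\lambda)-\theta_0\lambda$ we get
\[
 L_\lambda(t):=\frac{\mu_\theta(\omega_{1:t})}{\mu(\omega_{1:t})}
 =\e^{\lambda S_t-t\psi(\lambda)}.
\]
The function $\psi$ is convex, and $\psi'(\lambda)=\theta-\theta_0$ has
modulus at most $|\lambda|$. As $\lambda\to0$ we have
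$\psi\sim\sigma^2\lambda^2/2$ and $\psi'\sim\sigma^2\lambda$. In terms of
relative entropy, $\psi(\lambda)=D(\theta_0\|\theta)\ge2\psi'(\lambda)^2$ by
Pinsker's inequality, and
\begin{equation}\label{maxL}
 \ln L_\lambda(t)\le tD(\theta_0+S_t/t\,\|\,\theta_0)\le S_t^2/(\sigma^2t).
\end{equation}
If $S_t=o(t)$, the middle term is $(1+o(1))S_t^2/(2\sigma^2t)$.

Let $Y_t^+$ and $Y_t^-$ be the sums of $w_\lambda L_\lambda(t)$ over
$\lambda>0$ and over $\lambda<0$. Then
$Z_t:=\xi(\omega_{1:t})/\mu(\omega_{1:t})=w_0+Y_t^++Y_t^-$, and the
prediction error is
\[
 e_t:=\xi(1|\omega_{1:t})-\theta_0
 =Z_t^{-1}\sum_{\lambda\ne0}w_\lambda L_\lambda(t)\psi'(\lambda).
\]

Suppose $Y_t^+$ is bounded. Then $\limsup S_t/t\le\psi(\lambda)/\lambda$ for
each positive index $\lambda$, so $\limsup S_t/t\le0$ by denseness. Since
$\psi(\lambda)/\lambda$ increases,
\begin{equation}\label{far}
 \sup_{\lambda\ge\eta}L_\lambda(t)\to0\quad\text{for every }\eta>0.
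\end{equation}
The same argument applies to $Y^-$. Hence on a $\mu/\xi$-random sequence
$S_t=o(t)$ and $e_t\to0$, and Taylor expansion gives
\begin{equation}\label{he}
 h_{t+1}=(1+o(1))\,e_t^2/(4\sigma^2).
\end{equation}

Put $a_t=\sqrt{2\ln\ln t/(\sigma^2t)}$ for large $t$, so that
$\sum_{t\le n}\sigma^4a_t^2\sim2\sigma^2\ln n\ln\ln n$. By convexity,
$\psi(\lambda)/|\lambda|\ge(\frac52-o(1))\sigma^2a_t$ for
$|\lambda|\ge5a_t$. So for large $t$,
\begin{equation}\label{tail}
 |S_t|\le1.1\,\sigma^2ta_t\ \text{ and }\ |\lambda|\ge5a_t
 \quad\Longrightarrow\quad L_\lambda(t)\le\e^{-t\psi(\lambda)/2}.
\end{equation}

\paradot{Proof of (i)}
Put $c=w_0/p$, $b=c-w_0$, and $q=b/c=1-p$.

\emph{The sequence.} Choose $\omega_{t+1}=1$ if this makes $Y^+_{t+1}\le b$,
and $\omega_{t+1}=0$ otherwise. A zero decreases $Y^+$ and a one increases
it. Endless runs of zeros or ones would drive it to $0$ or $\infty$. So
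$Y_t^+\le b$ eventually, and there are infinitely many zeros. One symbol
multiplies $L_\lambda$ by a factor that lies in
$[\e^{-|\lambda|},\e^{|\lambda|}]$ and is at most $\sigma^{-2}$. By
(\ref{far}), appending either symbol to $\omega_{1:t}$ therefore changes
$Y^+$ by $o(1)$. Hence $Y^+\ge b-o(1)$ after each zero, and so $Y_t^+\to b$.

If $S_t\le C\sqrt t$ held along a subsequence, (\ref{maxL}) and dominated
convergence would give $Y_t^+\to0$ along it. Thus $S_t/\sqrt t\to\infty$.
It follows that $Y_t^-\to0$, $Z_t\to c$, and $w_\mu(\omega_{1:t})\to p$.

\emph{The surplus is large.} Fix $\eta\in(0,\frac12)$ and call $t$
\emph{low} if $S_t\le(1-\eta)\sigma^2ta_t$. At large low times, the indices
$\lambda\ge5a_t$ contribute $o(1)$ to $Y_t^+$ by (\ref{tail}). So do the
indices in $(0,1/(ta_t))$, since they have $L_\lambda\le\e$ and total weight
$o(1)$. All indices have $L_\lambda(t)\le(\ln t)^{1-\eta}$ by the remark
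after (\ref{maxL}). Therefore the window $[1/(ta_t),5a_t]$ has weight at
least $\frac b2(\ln t)^{\eta-1}$.

If a fixed $\lambda$ lies in the window at a time $t\le n$, then
$\sigma^2/(2\ln\ln n)\le\lambda^2t\le50\sigma^{-2}\ln\ln n$. The sum of $1/t$
over these times is $O(\ln\ln n)$, uniformly in $\lambda$. Summing with the
weights $w_\lambda$ gives
\[
 \sum_{t\le n,\ t\text{ low}}\frac1t
 =O\big((\ln n)^{1-\eta}\ln\ln n\big)=o(\ln n).
\]
Extend all sequences to real $t$ by rounding $t$ down. Since $\eta$ was
arbitrary, the times that are not low give
\begin{equation}\label{Q}
 Q_n:=\int_1^n(S_t/t)^2\,dt\;\ge\;(2\sigma^2-o(1))\ln n\ln\ln n.
\end{equation}

\emph{The error is at least twice the slope.} Fix $r>1$ and
$\eta\in(0,\frac12)$. Consider large $t$ with
$\Delta:=S_{rt}-S_t\ge\eta S_t$. Put
$m=\lfloor rt\rfloor-\lfloor t\rfloor\sim(r-1)t$ and
$\lambda^*=2(1-\eta)\Delta/(\sigma^2m)$, which is $o(1)$. For
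$0<\lambda\le\lambda^*$ we have $m\psi(\lambda)\le(1-\eta/2)\lambda\Delta$,
hence
\[
 L_\lambda(rt)\ge L_\lambda(t)\,\e^{\eta^2\lambda S_t/2}.
\]
Fix $s>0$. Since $Y_{rt}^+\le b$, the indices in $[s/S_t,\lambda^*]$
contribute at most $b\e^{-\eta^2s/2}$ to $Y_t^+$. The indices in $(0,s/S_t)$
have $L_\lambda(t)\le\e^s$ and total weight $o(1)$. As $s$ is arbitrary, the
indices above $\lambda^*$ contribute $b-o(1)$.

Negative indices satisfy
$L_\lambda(t)|\psi'(\lambda)|\le|\lambda|\e^{-|\lambda|S_t}\le1/S_t$. This is
$o(\lambda^*)$, because $S_t^2/t\to\infty$. Hence
$e_t\ge(q-o(1))\sigma^2\lambda^*$. Including the case $\Delta<\eta S_t$, we
have shown for all large $t$ that
\[
 \frac{S_{rt}}t\;\le\;(1+\eta)\frac{S_t}t+\frac{r-1}{2q(1-2\eta)}\,|e_t|.
\]
Now take $L^2$ norms over $[1,n]$. By substitution,
$\int_1^n(S_{rt}/t)^2dt\ge rQ_n-O(1)$. So Minkowski's inequality gives
\[
 (\sqrt r-1-\eta)\sqrt{Q_n}\;\le\;
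 \frac{r-1}{2q(1-2\eta)}\Big(\sum_{t<n}e_t^2\Big)^{1/2}+O(1).
\]
Letting $n\to\infty$, then $\eta\to0$, then $r\to1$ yields
$\liminf_n Q_n^{-1}\sum_{t<n}e_t^2\ge q^2$. With (\ref{he}) and (\ref{Q})
this proves $(i)$.

\paradot{Proof of (ii)}
Fix a rational $\beta\in(0,1)$. For large $j$ the parameters
$\theta_0\pm\beta^j$ have weight at least a constant times $1/(j\ln^2j)$. For
large $t$ one of them, with $j=O(\ln t)$, has an index $\lambda$ with
$\lambda S_t\ge0$ and $\beta^2a_t\le|\lambda|\le a_t$. Since
$w_\lambda L_\lambda(t)\le Z_t=O(1)$,
\[
 |\lambda S_t|\le t\psi(\lambda)+\ln w_\lambda^{-1}+O(1)\le(2+o(1))\ln\ln t.
\]
Letting $\beta\to1$ gives $|S_t|\le(1+o(1))\sigma^2ta_t$.

Fix $\eta\in(0,1)$. Split $e_t=e_t'+e_t''+e_t'''$ according to whether
$|\lambda|/a_t$ lies in $(0,1+\eta]$, in $(1+\eta,5)$, or in $[5,\infty)$.
The nonzero indices have total posterior weight at most $1-p+o(1)$, so
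\[
 |e_t'|\le(1-p+o(1))(1+\eta)\sigma^2a_t.
\]
By Cauchy--Schwarz, the square of each other part is at most
$w_0^{-1}\sum w_\lambda L_\lambda(t)\psi'(\lambda)^2$, summed over its range.

For the third part, (\ref{tail}) and
$\sum_{t\ge1}\psi'^2\e^{-t\psi/2}\le2\psi'^2/\psi\le1$ give
$\sum_t(e_t''')^2<\infty$. For the second part write $|\lambda|=sa_t$ with
$1+\eta<s<5$. For large $t$,
\[
 \ln L_\lambda(t)\le(2s-s^2+o(1))\ln\ln t\le(1-\eta^2/2)\ln\ln t.
\]
A fixed $\lambda$ is in this range at $O(\lambda^{-2}\ln\ln n)$ times
$t\le n$. Hence
$\sum_{t\le n}(e_t'')^2=O((\ln n)^{1-\eta^2/2}\ln\ln n)=o(\ln n)$.
Minkowski's inequality, (\ref{he}), and $\eta\to0$ now prove $(ii)$. \qed

\section{Identifiable Classes}\label{secId}

The divergence of $H_n$ is not special to coins. It occurs whenever typical
data refute all rivals of $\mu$ in the limit, provided there is enough
positivity.

\begin{theorem}[Divergence in identifiable classes]\label{thId}
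Let $\M$ be a countable class of measures, and let $\mu\in\M$ satisfy
$\mu(a|x)\ge\delta>0$ for all $a,x$. Suppose that all other members are
singular to $\mu$, and that each string has positive probability under one
of them. Then for every prior and every $p\in(0,1)$ there is a sequence
$\omega$ with $w_\mu(\omega_{1:n})\ge p$ for all large $n$ and
$H_\infty=\infty$.
\end{theorem}

The singularity condition holds in every class of stationary ergodic
measures. In the proof the rivals of $\mu$ gain and lose posterior weight
infinitely often, and each gain costs a fixed amount of error.

\paradot{Proof}
Put $\rho=\xi-w_\mu\mu$ and $Y=\rho/\mu>0$. As $\rho$ is singular to $\mu$,
we have $Y\to0$ w.p.1 under $\mu$ and $Y\to\infty$ almost everywhere under
$\rho$. Let $c=w_\mu/p$, $b=c-w_\mu$, and $\alpha=\delta b/2$. Note that
$w_\mu(x)\ge p$ iff $Y(x)\le b$, and that $Y(xa)\le Y(x)/\delta$.

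Suppose $Y(z)\le\alpha$, and let $\Delta=Y(za)-Y(z)$ with
$a\sim\mu(\cdot|z)$. Then $\E\Delta=0$ and
\[
 \E\Delta^2\le c^2\sum_a\frac{(\xi(a|z)-\mu(a|z))^2}{\mu(a|z)}
 \le\frac{4c^2}\delta\,h(\xi,\mu|z).
\]
Since $\rho(a|z)=\mu(a|z)Y(za)/Y(z)$ and $\Delta\le Y(z)/\delta$,
\[
 \sum_a\rho(a|z)Y(za)^2-Y(z)^2=3\E\Delta^2+\frac{\E\Delta^3}{Y(z)}
 \le\frac{16c^2}{\delta^2}\,h(\xi,\mu|z).
\]
Take any $x$ with $Y(x)\le\alpha/2$. Continue it according to
$\rho(\cdot|x)$ until $Y$ first exceeds $\alpha$, which happens w.p.1. Up to
and including that moment $Y\le b/2$, and $Y^2$ has increased by at least
$\frac34\alpha^2$. By optional stopping, some such continuation adds at least
$\alpha^2\delta^2/(32c^2)$ to the Hellinger sum.

By Ville's inequality and $Y\to0$, this continuation can be extended to a
string with $Y\le\alpha/2$, without $Y$ exceeding $b$ on the way. Repeating
the two phases forever gives $\omega$. \qed

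\section{Fully Dense Classes}\label{secDense}

Theorem~\ref{thId} gives no rate of divergence, and we now show that none
can be given. Call a class $\M$ of measures \emph{fully dense} if
$\sup_{\nu\in\M}\nu(z)=1$ for every string $z$. Equivalently, its weak
closure contains all point masses.

\begin{theorem}[Convergence in fully dense classes]\label{thDense}
Let $\M$ be a countable fully dense class of measures, and let
$g:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. There is a prior
such that $h_t\to0$ and $H_n=O(g(n))$ for every $\mu\in\M$ and every
$\mu/\xi$-random sequence.
\end{theorem}

An example is the class of binary Markov chains of all finite orders with
positive rational transition probabilities, started from the past
$\ldots0001$. Distinct members have different limiting transition
frequencies, so Theorem~\ref{thId} applies. The class is also fully dense:
for large order, all symbols of a given $z$ occur in different contexts. So
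enlarging the Bernoulli class to this class \emph{lowers} the optimal growth
from $\ln n\ln\ln n$ to any unbounded function.

The proof adds components to a mixture which make its bad sequences
nonrandom while barely changing its predictions. Each component creates a
small set of new bad sequences, and later components take care of those.

\paradot{Proof}
Let $P$ be any mixture over $\M$ whose weights sum to 1. It is positive on
all strings. For a finite measure $B$ define
\[
 d_B(x)=\frac1{P(x)}\sum_a\Big(\sqrt{B(xa)}-\sqrt{B(x)P(a|x)}\Big)^2,
 \qquad D_B(\omega)=\sum_{n\ge0}d_B(\omega_{1:n}).
\]
Then $d_P=0$, and $d_B$ is countably subadditive in $B$ by Cauchy--Schwarz.
With $Z=B/P$ and $h=h(B,P|\cdot)$ we have $d_B=Zh$. Under $P$, the expected
one-step decrease of $\sqrt Z$ is $\frac12\sqrt Zh$, so
$\E_P\sum\sqrt Zh\le2\sqrt{B(\epsilon)}$. If $Z$ never exceeds $s$, then
$D_B\le\sqrt s\sum\sqrt Zh$. Ville's and Markov's inequalities give
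\begin{equation}\label{DB}
 P[D_B>s]\le B(\epsilon)/s+2\sqrt{B(\epsilon)/s}.
\end{equation}
Choose $n_1<n_2<\dots$ with $g(n_j)\ge j$. For $j\ge1$ put $\eps_j=2^{-j}$
and $m_j=2^{-j}\min_{\ell(x)=n_j}P(x)$, and choose $\delta_j>0$ with
$m_j\delta_j^{-\eps_j/2}>j$.

\emph{One component.} Fix $j$, a number $\gamma\in(0,1]$, and a set $C$ with
$P(C)\le\delta_j$ that is a union of cylinders of some length $k$. We define
finite measures $G,L,B$. If $C$ is empty, they are all zero. Otherwise let
$P_C=P(\cdot|C)$, and define a measure $\rho$ by
\[
 \rho(a|x)=(1-\eps_j)P(a|x)+\eps_jP_C(a|x),
\]
reading $P_C(a|x)$ as $P(a|x)$ if $P_C(x)=0$. Then
$h(\rho,P|x)\le2\eps_j$. The inequality of arithmetic and geometric means
gives $W:=\rho/P\ge(P_C/P)^{\eps_j}$. Put
\[
 A(\epsilon)=0,\qquad A(xa)=A(x)+\tfrac12\sqrt{W(x)}\,h(\rho,P|x).
\]
Then $\sqrt W+A$ is a $P$-martingale, and we set $G=m_j(\sqrt W+A)P$ on
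strings of length at most $k$. On the strings that make up $C$ we have
$G>jP$. For $\ell(x)<k$, the one-step variance of $G/P$ under $P$ is at most
$m_j^2W(x)h(\rho,P|x)$. Using $(\sqrt s-\sqrt{s'})^2\le(s-s')^2/s'$ and
$G/P\ge m_j\sqrt W$, we get
\begin{equation}\label{dG}
 d_G(x)\le m_j\sqrt{W(x)}\,h(\rho,P|x)=2m_j\big(A(xa)-A(x)\big).
\end{equation}

For $\ell(x)\ge k$ let $G(\cdot|x)=P(\cdot|x)$, unless $\ell(x)$ is one of
the $n_i$. In that case let $G(\cdot|x)$ be $(1-\eps_j)P(\cdot|x)$ plus mass
$\eps_j$ on a least probable symbol. Then
$\eps_j^2/4\le h(G,P|x)\le2\eps_j$ at these lengths. Together with
(\ref{dG}), and writing $Z_G=G/P$, this gives
\begin{equation}\label{sumG}
 d_G\le2\eps_jZ_G,\qquad
 \sum_{t<n}d_G(\omega_{1:t})\le2Z_G(\omega_{1:\min(n,k)})
 +2\eps_j\sum_{i:\,n_i<n}Z_G(\omega_{1:n_i}).
\end{equation}

The lower bound on $h(G,P|x)$ gives $\sum_{\ell(x)=n}\sqrt{G(x)P(x)}\to0$,
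so $G$ is singular to $P$. Hence $G$ is carried by the cylinders of the set
$\cal S$ of minimal strings $z$ with $G(z)>jP(z)$. For $z\in\cal S$ choose
$\nu_z\in\M$ with $\nu_z(z)\ge1/(1+\gamma)$, and put
\[
 B=\sum_{z\in\cal S}\frac{G(z)}{\nu_z(z)}\,\nu_z .
\]
Let $L$ be the same sum with each $\nu_z$ restricted to the complement of
$\Gamma_z$. Then $L(\epsilon)\le\gamma m_j$. The finite measure $B-L$ agrees
with $G$ on every string that has no proper prefix in $\cal S$.

\emph{All components.} Let $V_0$ be the set of $\omega$ such that, for some
$\mu\in\M$, the ratio $P/\mu$ is bounded along $\omega$ and
$\sum_th(P,\mu|\omega_{<t})=\infty$. On the closed set where this ratio
never exceeds $c$ we have $P\le c\mu$ as measures. So $P(V_0)=0$ by
Theorem~\ref{thOld}.

Fix disjoint infinite sets $I_j\subseteq\{j+1,j+2,\dots\}$ for $j\ge1$, and
put $C_l=\emptyset$ for $l$ outside their union. At stage $j=1,2,\dots$ the
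set $C_j$ is already defined. Build $G_j,L_j,B_j,{\cal S}_j$ from it, with
$\gamma$ so small that
\[
 V_j:=V_0\cup\bigcup_{i\le j}\{D_{B_i}=\infty\}\cup\{D_{L_j}>2^{-j}\}
\]
has $P(V_j)<\delta_{\min I_j}$. This is possible by (\ref{DB}). Cover $V_j$
by a list of disjoint cylinders of total probability at most
$\delta_{\min I_j}$. The probabilities of the tails of the list tend to
zero, so we can cut it into finite blocks $C_l$, $l\in I_j$, with
$P(C_l)\le\delta_l$. This ends stage $j$.

Let $\xi=P+\sum_jB_j$. This is a combination of all members of $\M$ with
positive weights of total at most 3. Dividing by 3 changes neither its
predictions nor its random sequences.

\emph{Verification.} Let $\omega$ be $\mu/\xi$-random. Along $\omega$ the
ratio $P/\mu$ is bounded, and $\xi\le cP$ for some integer $c$. For $j\ge c$
no prefix of $\omega$ is in ${\cal S}_j$, so $\omega\notin C_j$. Hence
$\omega\notin V_j$ for all $j\ge c$. Therefore $\omega\notin V_0$, all
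$D_{B_j}(\omega)$ are finite, and $D_{L_j}(\omega)\le2^{-j}$ for $j\ge c$.

Since $\xi\ge P$, we have $h(\xi,P|x)\le\sum_jd_{B_j}(x)$. Each term tends to
zero along $\omega$. For $j\ge c$ we have $Z_{G_j}\le c$ along $\omega$, so
$d_{B_j}\le d_{G_j}+d_{L_j}\le(2c+1)2^{-j}$ there. By dominated convergence,
$h(\xi,P|\omega_{<t})\to0$.

At most $g(n)$ indices $j$ have $n_j<n$. For all other $j$, we have
$Z_{G_j}\le2^{-j}$ up to length $n$, by the choice of $m_j$. Summing
(\ref{sumG}) over $j\ge c$ therefore gives at most $4cg(n)+2$. Hence
$\sum_{t\le n}h(\xi,P|\omega_{<t})=O(g(n))$. Both claims now follow from
$\omega\notin V_0$ and $h(\xi,\mu|x)\le2h(\xi,P|x)+2h(P,\mu|x)$. \qed

\section{Classes Closed under Conditioning}\label{secCond}

To escape Theorem~\ref{thId}, we add rivals of $\mu$ that typical data need
not refute. The simplest ones suffice. For a measure $\mu$ with $\mu(z)>0$
let $\mu^z=\mu(\cdot|\Gamma_z)$ be the measure that outputs $z$ and then
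continues like $\mu$. Call $\M$ \emph{closed under conditioning} if its set
of measures $\M^{msr}$ contains every such $\mu^z$ along with $\mu$.

\begin{theorem}[Solomonoff's bound on individual sequences]\label{thCond}
Let $\M$ be a countable class of semimeasures that is closed under
conditioning. Let $u$ be a prior, and let $v_\mu>0$ for $\mu\in\M^{msr}$
satisfy $\sum_\nu u_\nu+\sum_\mu v_\mu<1$. Then there is a prior $w\ge u$
whose mixture satisfies
\begin{equation}\label{main}
 H_n\;\le\;R_n\;\le\;\ln\frac{\xi(\omega_{1:n})}{\mu(\omega_{1:n})}
 +2\ln v_\mu^{-1}
\end{equation}
for all $\mu\in\M^{msr}$, $\omega$ and $n$ with $\mu(\omega_{1:n})>0$. In
particular, $H_\infty<\infty$ on every $\mu/\xi$-random sequence.
\end{theorem}

Thus any prior on such a class can be repaired by moving an arbitrarily small
amount of weight. The classes of recursive, estimable, enumerable, and
approximable (semi)measures are all closed under conditioning. For them we
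may take $u_\nu=v_\nu=2^{-K(\nu)-2}$, which makes the last term of
(\ref{main}) equal to $2\ln2\cdot K(\mu)+O(1)$. For the enumerable
semimeasures, $\xi$ then dominates Solomonoff's prior and converges on all its
own random sequences. This is consistent with \cite{LH15}: the new weights
need not be enumerable, and an M.L.-random sequence need not be
$\mu/\xi$-random.

Gaps do no harm here. Let $\M$ consist of all conditionals of $\mu_{1/4}$ and
$\mu_{3/4}$. Then (\ref{main}) holds for some prior. If instead each $\mu^z$
gets weight at most $4^{-\ell(z)}\mu(z)$, then
$\xi\le2(\mu_{1/4}+\mu_{3/4})$. As in \cite{Hut05}, the sequence $0101\ldots$
is then random for both coins, so convergence fails for one of them. Hence
convergence on $\mu/\xi$-random sequences depends on the weights as well as
on the class.

Both coefficients in the bound on $R_n$ are optimal. For a point mass $\mu$
we have $R_n=-\ln[\xi(\omega_{1:n})/\xi(\epsilon)]$. So bounds
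$R_n\le\ln(\xi/\mu)+C_\mu$ for distinct point masses force
$\sum_\mu\e^{-C_\mu/2}\le1$. If $\mu$ is a fair coin and $\M$ contains the
point mass at $0^\infty$, then on that sequence $R_n$ and $\ln(\xi/\mu)$ are
both asymptotic to $n\ln2$.

\section{Proof of Theorem~\ref{thCond}}\label{secCondP}

We first build a predictor that contains, for every $\mu$, the Hellinger
midpoint of itself and $\mu$. The midpoint is Vovk's \cite{Vov87}, and the
self-reference is a form of defensive forecasting \cite{Vov06,Vov07}. The
one-step solution is a variant of the Augustin mean \cite{Nak19}. The new
step is the second one, which turns this predictor into a mixture over $\M$.
In this section $\mu$ and $\nu$ range over $\M^{msr}$, which we may assume
nonempty.

\begin{lemma}[Self-referential midpoints]\label{lemMid}
Let $J\ge\xi_u$ be a semimeasure with $J(\epsilon)+\sum_\mu v_\mu\le1$. There
are finite measures $r_\mu$ with $r_\mu(\epsilon)=v_\mu$, vanishing on the
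same strings as $\mu$, such that $\xi:=J+\sum_\mu r_\mu$ satisfies
\begin{equation}\label{mid}
 r_\mu(a|x)=\frac{\sqrt{\xi(a|x)\mu(a|x)}}{N(\xi,\mu|x)}
 \quad\text{whenever }\mu(x)>0.
\end{equation}
Their values up to length $n$ depend only on the values of $J$ up to length
$n$. Moreover, $\xi$ satisfies (\ref{main}), and $r_\mu\ll\mu$.
\end{lemma}

\paradot{Proof}
Suppose all $r_\mu(x)$ are defined and not all zero. The set
$\X'=\{a:J(xa)>0\}$ contains the support of every $\mu(\cdot|x)$ with
$\mu(x)>0$. Over positive probability vectors $q$ on $\X'$, maximize
\[
 \sum_{a\in\X'}J(xa)\ln q_a
 +2\sum_{\mu:\,\mu(x)>0}r_\mu(x)\ln\sum_{a\in\X'}\sqrt{q_a\mu(a|x)}.
\]
The logarithms in the second sum lie in $[\frac12\ln\min_aq_a,\,0]$, and
their derivatives are locally bounded, uniformly in $\mu$. So the function is
differentiable and strictly concave, and it tends to $-\infty$ at the
boundary. Let $q$ be its unique maximizer, and let $r_\mu(a|x)$ be
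proportional to $\sqrt{q_a\mu(a|x)}$, with $q_a=0$ outside $\X'$. The
Lagrange condition says that $J(xa)+\sum_\mu r_\mu(xa)$ is proportional to
$q_a$. This gives (\ref{mid}).

Multiplying (\ref{mid}) along $x=\omega_{1:n}$ yields
\begin{equation}\label{prod}
 r_\mu(x)^2=v_\mu^2\,\mu(x)\,\e^{R_n}\,\xi(x)/\xi(\epsilon).
\end{equation}
Since $r_\mu\le\xi$ and $\xi(\epsilon)\le1$, this implies (\ref{main}).

Now let $s=r_\mu/\xi\le1$ and $N=N(\xi,\mu|x)$, and work under the measure
$r_\mu/v_\mu$. By (\ref{mid}), $\sum_ar_\mu(a|x)s(xa)=s(x)N^{-2}$. So the sum
of $s\,(N^{-2}-1)$ along $\omega$ has expectation at most 1. Since $1/s$ is a
nonnegative supermartingale, $\inf s>0$ w.p.1. Hence $R_\infty<\infty$ w.p.1.
By (\ref{prod}), $r_\mu/\mu=v_\mu^2\e^{R_n}/(s\,\xi(\epsilon))$ is bounded
w.p.1. So $r_\mu$ has no part singular to $\mu$. \qed

\medskip
A finite measure with a lower semicontinuous $\mu$-density $\Phi\ge0$ is a
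nonnegative combination of the conditionals $\mu^z$. Indeed, $\Phi(\omega)$
is the increasing limit of $\min\{n,\inf_{\Gamma_{\omega_{1:n}}}\Phi\}$. So
$\Phi=\sum_zc_z1_{\Gamma_z}$ with $c_z\ge0$, and
$\Phi\mu=\sum_zc_z\mu(z)\mu^z$. The density of $r_\mu$ need not be lower
semicontinuous. We therefore put small reserves into $J$, and use them to
fill in the rare places where $r_\mu/\mu$ drops at a late time.

\paradot{Proof of Theorem~\ref{thCond}}
List $\M^{msr}$ as $\mu_1,\mu_2,\dots$, with every measure occurring
infinitely often. Choose $\delta_k>0$ with
$\sum u+\sum v+\sum_k\delta_k\le1$. We will choose $n_1<n_2<\dots$ and
measures $\pi_k$ that agree with $\mu_k$ up to length $n_k$. Put
\[
 F_k=\xi_u+\sum_{l<k}\delta_l\pi_l,\qquad T_k=\sum_{l\ge k}\delta_l\mu_l,
 \qquad J=\xi_u+\sum_l\delta_l\pi_l.
\]
The \emph{final} $\xi$ and $r_\nu$ are given by Lemma~\ref{lemMid} for $J$.
At stage $k$ we use \emph{provisional} ones, given by the lemma for
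$F_k+T_k$. Whatever $n_k$ we choose, the two versions will agree up to length
$n_k$.

\emph{Stage $k$.} Write $\mu=\mu_k$. For $\mu(xy)>0$ define, from the
provisional values,
\[
 \Lambda(x,y)=\frac{\mu(x)}{\xi(x)}\bigg[\frac{F_k(xy)}{\mu(xy)}
 +\sum_{\nu:\,\nu(x)>0}\frac{r_\nu(x)}{\mu(x)}
 \sqrt{\frac{\nu(y|x)}{\mu(y|x)}}\,\bigg],
\]
\[
 \kappa_k(x)=\Lambda(x,\epsilon)-2^{-k}=1-\frac{T_k(x)}{\xi(x)}-2^{-k}.
\]
Let $U(n)$ be the union of the cylinders $\Gamma_{xy}$ with $\ell(x)=n$,
$\mu(xy)>0$, and $\Lambda(x,y)<\kappa_k(x)$. We claim that $\mu(U(n))\to0$.

The factor $\mu(x)/\xi(x)$ is at most $1/u_\mu$. So consider the largest
decrease of each term in the bracket, for $x=\omega_{1:n}$ and $y$ growing
from $\epsilon$ along $\omega$. For the first term it tends to zero w.p.1
under $\mu$ as $n\to\infty$, because $F_k/\mu$ converges. For the term of
$\nu$ there are two cases.
\begin{itemize}
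\item Where $\lim\nu/\mu>0$, the square root tends to 1 uniformly in $y$,
and $r_\nu/\mu$ is bounded w.p.1.
\item The set where $\lim\nu/\mu=0$ is $\nu$-null, hence $r_\nu$-null by the
lemma. So $r_\nu/\mu\to0$ at $\mu$-almost all of its points.
\end{itemize}
In both cases the largest decrease tends to zero. It is also at most
$r_\nu(x)/\mu(x)$, which has mean at most $v_\nu$. Since
$\sum_\nu v_\nu<\infty$, the sum of all these decreases tends to zero in
probability. This proves the claim.

Choose $n_k>n_{k-1}$ such that $U_k:=U(n_k)$ has
$\mu(U_k)\le\delta_k4^{-k-1}$. For $\ell(x)=n_k$, let $\pi_k$ on $\Gamma_x$
be $\mu(x)\,\mu(\cdot|U_k\cap\Gamma_x)$ if $\mu(U_k\cap\Gamma_x)>0$, and
$\mu$ otherwise. Since $U_k$ is open, $\delta_k\pi_k$ has a lower
semicontinuous $\mu$-density $g_k$.

Call $x$ of length $n_k$ \emph{covered} if $\mu(x)>0$ and
$\mu(U_k|\Gamma_x)\,r_\mu(x)/\mu(x)\le\delta_k$. For such $x$ we have
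$g_k\ge r_\mu(x)/\mu(x)$ almost everywhere on $U_k\cap\Gamma_x$. An uncovered
$x$ with $\mu(x)>0$ has $r_\mu(x)/\mu(x)>2^{k+1}$ or
$\mu(U_k|\Gamma_x)>\delta_k2^{-k-1}$. By Markov's inequality, the uncovered
strings have probability at most $2^{-k}$. This ends stage $k$.

\emph{Outside $U_k$ the density cannot drop much.} From now on $\xi$ and
$r_\nu$ are the final ones. Let $\mu=\mu_k$, $\ell(x)=n_k$, $\mu(xy)>0$, and
$\zeta=\xi(y|x)/\mu(y|x)>0$. By (\ref{mid}) and $N\le1$,
\begin{equation}\label{low}
 r_\nu(xy)\ge r_\nu(x)\sqrt{\xi(y|x)\,\nu(y|x)}.
\end{equation}
Insert this into $\xi(xy)\ge F_k(xy)+\sum_\nu r_\nu(xy)$ and multiply by
$\mu(x)/(\xi(x)\mu(xy))$. If $\zeta\le1$, we get
$\zeta\ge\sqrt\zeta\,\Lambda(x,y)$. So in any case
$\sqrt\zeta\ge\min\{1,\Lambda(x,y)\}$. Now (\ref{low}) for $\nu=\mu$ gives
\begin{equation}\label{drop}
 \frac{r_\mu(xy)}{\mu(xy)}\ge\kappa_k(x)\,\frac{r_\mu(x)}{\mu(x)}
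 \quad\text{if $xy$ is a prefix of some }\omega\notin U_k.
\end{equation}

\emph{$\xi$ is a mixture.} Fix $\mu$. Let $I=\{k:\mu_k=\mu\}$, and let
$f=\lim r_\mu/\mu$ be the density of $r_\mu$. For $k\in I$ define a
continuous function $\varphi_k$ as $\max\{0,\kappa_k(x)\}\,r_\mu(x)/\mu(x)$
on $\Gamma_x$ for covered $x$, and as $0$ elsewhere. By (\ref{drop}) outside
$U_k$, and by the definition of covered strings inside $U_k$,
\[
 f+g_k\ge\varphi_k\quad\text{w.p.1 under }\mu.
\]
At length $n_k$ the $\mu$-mean of $T_k/\xi$ is at most
$T_k(\epsilon)/u_\mu$, which tends to zero. So $\varphi_k\to f$ in
probability along $k\in I$.

The lower semicontinuous functions $\varphi_k+\sum_{l\in I,\,l<k}g_l$ are
therefore at most $\Phi:=f+\sum_{l\in I}g_l$ w.p.1, and they converge to
$\Phi$ in probability. Hence $\Phi$ equals their supremum w.p.1, and this
supremum is lower semicontinuous. So $r_\mu+\sum_{k\in I}\delta_k\pi_k$ is a
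nonnegative combination of conditionals of $\mu$, of total weight
$v_\mu+\sum_{k\in I}\delta_k$.

Summing over $\mu$ and adding $\xi_u$ shows that $\xi=\xi_w$ for a prior
$w\ge u$. It satisfies (\ref{main}) by Lemma~\ref{lemMid}. \qed

\section{Conclusions}\label{secConc}

On $\mu/\xi$-random sequences, convergence and finite total error have
different causes. Denseness gives convergence, for every prior in the
Bernoulli case and for a suitable prior in every fully dense class.
Identifiability, with some positivity, excludes finite error for all priors.
For Bernoulli classes we found the exact optimal growth, and Solomonoff's
weights attain it. Closure under conditioning permits finite error, even in
the presence of gaps.

We have not shown that the priors of Theorems~\ref{thDense}
and~\ref{thCond} can be chosen approximable. We also leave open the analogue
of Theorem~\ref{thBer} for larger alphabets, where the sequence must choose
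a direction of deviation as well as its size.

\end{document}
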